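# Root-$n$ Optimal Cutoff Selection for Skewed Biomarker Panels without a Parametric Model: Exact Thresholds and Asymptotic Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost-optimal cutoff of a biomarker solves an equation between two densities. Parametric models estimate it at rate $n^{-1/2}$, but they require the correct form of skewness and tails. We determine when other markers measured on the same subjects can replace such a model. We assume that the risk grows quadratically away from its minimiser, and we do not assume a monotone likelihood ratio.

Suppose first that $d$ markers jointly follow a scale mixture of skew-normal distributions in each group, with unknown mixing laws, and that the cutoff differs from both location parameters. The rate $n^{-1/2}$ is attainable if $d\ge3$, or if $d=2$ and the cutoff lies on the short-tailed side of both groups. In all other cases it cannot be attained uniformly near mixing laws with a positive density, such as those of the skew-$t$ model. The upper bound needs no moments and also covers the best linear combination of the markers. It is uniform over compact classes, which for $d\ge3$ may contain the singular Gaussian case. For non-Gaussian groups with continuously differentiable densities we prove asymptotic normality.

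We then leave the skewing mechanism unspecified. Under smoothness and tail bounds, the rate $n^{-1/2}$ is attainable whenever each group has an unknown three-dimensional affine rotational symmetry that moves the marker, even if this symmetry cannot be identified. A two-dimensional symmetry is not enough.

## 1. Introduction

A laboratory measurement becomes a diagnosis once a threshold is fixed. For given prevalences and error costs, an interior optimal threshold is a point where the weighted densities of the two groups cross. It is therefore a local feature of the distributions, and it is hard to estimate. The empirical Youden cutoff converges at rate $n^{-1/3}$ (Hsieh and Turnbull, 1996). Smoothing helps, but minimax rates over classes of finite smoothness remain slower than $n^{-1/2}$ (Horowitz, 1993; Feng, Ning and Zhao, 2022).

The rate $n^{-1/2}$ is usually obtained from a parametric model for the densities or for their ratio (Yuan, Li and Wu, 2021). For serological data, de Paula, Mouriño and Dias Domingues (2026) use scale mixtures of skew-normal (SMSN) distributions. Their asymptotic theory requires a correctly specified parametric mixing law, nonsingular Fisher information and a monotone likelihood ratio. In their application, four antigens are measured on each subject, and a mixing family is selected for each antigen separately. This suggests the question studied here: can the remaining markers of a skewed panel take the place of the parametric assumption?

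Structure can make a density estimable at rate $n^{-1/2}$, as Frees (1994) showed for functions of independent variables. Density estimation from Mahalanobis radii in elliptical models is studied by Stute and Werner (1991) and Liebscher (2005). For a symmetric law, the averaging that we use is the classical Rao–Blackwell average over rotations. Skewness changes the problem in three ways. It removes rotations, and along the skewness axis it leaves none that move the marker. It makes the model singular at the Gaussian law, where the skewness parameter is not $\sqrt n$-estimable (Azzalini, 1985; Hallin and Ley, 2014). When its mechanism is unspecified, the surviving symmetry may be impossible to locate. We make three contributions.

First, we find the exact panel size needed in the SMSN family (Theorems 5.1 and 5.4). Three markers suffice in every direction, including the skewness axis. Two suffice exactly when the cutoff is on the short-tailed side of both groups, so skewness can reduce the number of markers required. The upper bound rests on a stability inequality for skew-elliptical laws (Theorem 4.1), which holds for SMSN laws across the Gaussian singularity.

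Second, we develop inference that requires no choice of mixing family. It consists of confidence sets with finite-sample coverage and, for smooth non-Gaussian groups, Wald intervals (Corollary 5.2 and Theorem 5.3).

Third, we drop the skew-normal form altogether (Theorem 6.1). Under smoothness and tail bounds, any hidden three-dimensional rotational symmetry that moves the marker gives the parametric rate, and the number three is sharp. This covers an arbitrary skewing mechanism of rank $q$ once $d\ge q+3$. The proof compares two competing symmetries along closed hexagons on a sphere, so it never needs to identify the true one.

Section 2 introduces the distributions and Section 3 the decision problem. Section 4 proves the stability inequality. Sections 5 and 6 treat cutoff estimation in the two models, and Section 7 concludes.

## 2. Skew-elliptical distributions and scale mixtures of skew-normals

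### 2.1 Definition and stochastic representation

Let $\theta=(\xi,\Omega,\delta)$, where $\xi,\delta\in\mathbb R^d$ and $\Sigma=\Omega-\delta\delta^\top$ is positive definite. Let $(Y_0,Y)\in\mathbb R^{1+d}$ be spherically distributed, with no atom at zero. The law of
$$X=\xi+\delta|Y_0|+\Sigma^{1/2}Y$$
is *skew-elliptical* (Branco and Dey, 2001; Azzalini and Capitanio, 2003). It is *SMSN* if $(Y_0,Y)=\sigma(Z_0,Z)$, where $(Z_0,Z)$ is standard normal and $\sigma>0$ is independent of it, with an arbitrary law $H$. Constant $\sigma$ gives the skew-normal law $P_{\theta,\sigma}$, and gamma-distributed $\sigma^{-2}$ gives the skew-$t$.

The *rescaling* $(\Omega,\delta)\mapsto(s^2\Omega,s\delta)$ can be absorbed into $(Y_0,Y)$. We let $\Theta$ be the set of parameters with $\operatorname{tr}\Omega=1$.

### 2.2 Radial reconstruction of the marginal distributions

For $v=(a,c)$ with $a\neq0$, define
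$$\omega=(a^\top\Omega a)^{1/2},\qquad z=\frac{c-a^\top\xi}{\omega},\qquad \beta=\arcsin\frac{a^\top\delta}{\omega}.$$
The condition $z\beta<0$ says that $c$ is on the short-tailed side of $a^\top X$. Call the pair $(\theta,v)$ **admissible** if
$$d\ge3\ \text{ and }\ z\ne0,\qquad\text{or}\qquad d=2\ \text{ and }\ z\beta<0 .$$

Let $d\ge2$, let $U$ be uniform on the unit sphere $S^{d-1}$, and put $W_\beta=U_1\cos\beta+|U_2|\sin\beta$. For an independent $\rho\ge0$ with law $G$, set
$$F_{\theta,G}(a,c)=\Pr\{a^\top\xi+\rho(a^\top\delta|U_2|+(a^\top\Sigma a)^{1/2}U_1)\le c\}=\Pr(\rho W_\beta\le z).$$
Let $r_\theta(x)=|\Omega^{-1/2}(x-\xi)|$. For any law $Q$ on $\mathbb R^d$, write $F_Q(a,c)=Q(a^\top x\le c)$. Its *radial reconstruction* is $F_Q^\theta=F_{\theta,G}$, where $G$ is the law of $r_\theta$ under $Q$. Rescaling $\theta$ does not change $F_Q^\theta$.

We write $Qg=\int g\,dQ$, and $D(Q,Q')$ for the supremum of $|Q(A)-Q'(A)|$ over ellipsoids and half-spaces $A$. The standard normal density and distribution function are $\phi$ and $\Phi$.

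**Lemma 2.1 (Radial reconstruction).** *Let $d\ge2$.*

1. *If $P$ is skew-elliptical with parameter $\theta$, then $F_P=F_P^\theta$.*
2. *The variable $|W_\beta|$ has the law of $|U_1|$. The density of $W_\beta$ on $(-1,1)$ is*
$$K_d(w;\beta)=2c_d(1-w^2)^{(d-3)/2}\Pr(U_2\le w\tan\beta\mid U_1=w),\tag{1}$$
*where $c_d$ normalises the density of $U_1$. With $x_+^0=\mathbf 1\{x>0\}$,*
$$\partial_\beta\Pr(W_\beta\le w)=-\pi^{-1}(1-w^2/\cos^2\beta)_+^{(d-2)/2}\quad\text{a.e.}\tag{2}$$
3. *For all laws $Q,Q'$, we have $\|F_Q^\theta-F_{Q'}^\theta\|_\infty\le D(Q,Q')$. Near a compact set of admissible pairs, $F_Q^\theta-F_{Q'}^\theta$ is locally Lipschitz in $v$ with constant $C\,D(Q,Q')$.*

*Proof.* The vector $X-\xi$ has the law of $\operatorname{sgn}(Y_0)(\delta Y_0+\Sigma^{1/2}Y)$, and the matrix $\Omega^{-1/2}(\delta,\Sigma^{1/2})$ has orthonormal rows. Hence $r_\theta(X)$ has the law of $|Y|$. Any two coordinates of $(Y_0,Y)$ have the law of $|Y|(U_1,U_2)$, which gives part 1.

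The law of $W_\beta$ is that of $U_1\cos\beta+U_2\sin\beta$ given $U_2>0$. An orthogonal change of coordinates gives (1) and the law of $|W_\beta|$. Also $W_\beta=r\cos(\vartheta-\beta)$, where $\vartheta$ is uniform on $(0,\pi)$ and independent of $r$, and $\Pr(r^2>x)=(1-x)_+^{(d-2)/2}$ for $x\ge0$. Differentiating $\pi^{-1}\int_{-\beta}^{\pi-\beta}\mathbf 1\{r\cos t\le w\}\,dt$ gives (2).

For part 3, write $F_Q^\theta(v)=Qh_{\theta,v}$ with $h_{\theta,v}(x)=\Pr(r_\theta(x)W_\beta\le z)$. This is a monotone function of $r=r_\theta(x)$ with values in $[0,1]$, which gives the first bound. Near an admissible pair it is Lipschitz in $v$, with gradient almost everywhere equal to
$$\psi_{\theta,v}=\frac1rK_d\Big(\frac zr;\beta\Big)\nabla_vz-\frac1\pi\Big(1-\frac{z^2}{r^2\cos^2\beta}\Big)_+^{(d-2)/2}\nabla_v\beta.\tag{3}$$
For $d\ge3$, the kernel (1) is the product of a bounded unimodal function and a bounded monotone one. For $d=2$ and $w\beta<0$,
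$$K_2(w;\beta)=\pi^{-1}(1-w^2)^{-1/2}\,\mathbf 1\{|w|\le\cos\beta\}.\tag{4}$$
In both cases (3) vanishes for $r<|z|$ and has uniformly bounded variation in $r$. Integration by parts gives $|(Q-Q')\psi_{\theta,v}|\le C\,D(Q,Q')$. ∎

**Lemma 2.2 (Dependence on the parameter).** *Let $(\theta,v)$ range over a compact set of admissible pairs. Suppose that $\log r_\theta$ has a density bounded by $M$ under $P$. If $\Delta=|\tilde\theta-\theta|+|\tilde v-v|$ is small, then $P|\psi_{\tilde\theta,\tilde v}-\psi_{\theta,v}|\le C\Delta$. The constant depends only on $M$ and the compact set.*

*Proof.* Regard (3) as a function of $u=\log r$. Up to smooth coefficients, its first term is $wK_d(w;\beta)$ at $w=ze^{-u}$. Its second term is a monotone function of $u-\log(|z|/\cos\beta)$. A translation of size $O(\Delta)$ changes a function of bounded variation by $O(\Delta)$ in $L^1(du)$. By (1), changing $\beta$ in the first term costs at most
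$$\int|K_d(w;\tilde\beta)-K_d(w;\beta)|\,dw=2|\tilde\beta-\beta|/\pi.$$
Finally, $|r_{\tilde\theta}-r_\theta|\le C\Delta(1+r_\theta)$. So $|\log r_{\tilde\theta}-\log r_\theta|\le C\Delta$ wherever either function is nonzero. The resulting error is at most the oscillation of (3) on $[u-C\Delta,u+C\Delta]$, whose integral in $u$ is $O(\Delta)$. ∎

## 3. Diagnostic model and notation

Let $P_0$ and $P_1$ be the laws of the panel in the non-diseased and diseased groups. The prevalences $\pi_k$ and costs $\lambda_k$ are known and positive. The rule $v=(a,c)$ declares disease when $a^\top X>c$. Its risk is
$$R(v)=\lambda_1\pi_1F_{P_1}(v)+\lambda_0\pi_0\{1-F_{P_0}(v)\}.\tag{5}$$

The rules range over a compact set $\mathcal C$. For a single marker, or any fixed linear score, $\mathcal C=\{a\}\times[c_1,c_2]$. In that case we write $c$ for $v$, $f_k$ for the density of $a^\top X$ in group $k$, and
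$$\varphi=R'=\lambda_1\pi_1f_1-\lambda_0\pi_0f_0.$$
For the best linear combination, $\mathcal C=S^{d-1}\times[c_1,c_2]$.

We assume throughout that, for some $v^*\in\mathcal C$ and $\kappa>0$,
$$R(v)-R(v^*)\ge\kappa|v-v^*|^2\qquad(v\in\mathcal C).\tag{M}$$
For a single marker, (M) holds if the minimiser $c^*$ is unique and interior and $\varphi'(c^*)>0$. The equation $\varphi=0$ may have other roots.

We observe independent samples of sizes $n_0,n_1$, with empirical laws $\hat P_0,\hat P_1$. We put $n=n_0+n_1$ and assume $n_k/n\to\eta_k\in(0,1)$. The maximal inequality for Vapnik–Chervonenkis classes (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1) gives
$$\mathbb E\,D(\hat P_k,P_k)^2\le C_d/n_k.\tag{6}$$
Minimisations that define estimators are carried out to within $n^{-2}$. Expectations are outer expectations where necessary.

## 4. Stability of the radial reconstruction

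Call a set $\mathcal K$ of skew-elliptical laws on $\mathbb R^d$, $d\ge2$, **regular** if:

- it is weakly compact;
- the densities of $\log r_\theta(X)$ exist and are uniformly bounded;
- for $d\ge3$, each Gaussian member has a neighbourhood in $\mathcal K$ consisting of SMSN laws;
- for $d=2$, all members are non-Gaussian and have unbounded support.

For an SMSN law, $\log r_\theta(X)$ has the law of $\log\sigma+\log\chi_d$, so the second condition is automatic. Thus every weakly compact set of SMSN laws is regular for $d\ge3$. The same is true for $d=2$ if the set has no Gaussian member.

### 4.1 Identification

With $(Y_1,Y_2)=\rho(U_1,U_2)$, $\rho\sim G$ and $s>0$, define
$$\Psi_G(y,b,s)=\mathbb E\,\Phi(y+b|Y_2|+sY_1).$$
Its gradient is $\mathbb E[(1,|Y_2|,Y_1)\,\phi(y+b|Y_2|+sY_1)]$. Conditionally on $\rho=r$, this is bounded in $r$, locally uniformly in $(y,b,s)$, because $W_\beta$ has a bounded density near zero. Hence $\nabla\Psi_G(y,b,s)$ is jointly continuous in $(G,y,b,s)$, with the weak topology on $G$. We call $G$ *Gaussian* if it is the law of a multiple of $\chi_d$.

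**Lemma 4.A (Linear independence).** *Let $G$ be the law of $r_\theta(X)$ for a skew-elliptical $X$. The three components of $\nabla\Psi_G(\cdot,b,s)$ are linearly independent if $G$ is not Gaussian and $b=0$, or if $G$ is Gaussian and $b\ne0$.*

*Proof.* Consider the first case. Let $g(y_1^2+y_2^2)$ be the density of $(Y_1,Y_2)$, and put $(Ig)(x)=\int g(x+t^2)\,dt$. Then $I^2g(x)=\pi\int_x^\infty g$. With $f=Ig$, the density of $Y_1$ is $f(y^2)$, and
$$\mathbb E[|Y_2|;\,Y_1\in dy]=\pi^{-1}(If)(y^2)\,dy=\pi^{-1}\Pr(Y_1^2+Y_2^2>y^2)\,dy.$$
Gaussian convolution is injective on tempered measures. So a linear relation gives
$$(\alpha_1+\alpha_3y)f(y^2)+\alpha_2\pi^{-1}(If)(y^2)=0\quad\text{a.e.}$$
The odd part gives $\alpha_3=0$. A nontrivial relation then gives $If=tf$ for some $t>0$, and hence $\pi\int_x^\infty f=t^2f(x)$. Thus $f$ is exponential and $G$ is Gaussian, a contradiction.

In the second case, a linear relation is a direction in $(y,b,s)$ along which the density of $y+b|Y_2|+sY_1+Z$ has derivative zero, where $Z$ is an independent standard normal variable. Its third cumulant is a nonzero multiple of $b^3$, so the $b$-component of the direction vanishes. The variance and the mean then force the other two components to vanish. ∎

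The first case is a characterisation of normality by a conditional moment, in the tradition of Kelker (1970).

**Lemma 4.B (Identification and continuity).** *Let $P$ be skew-elliptical with parameter $\theta\in\Theta$ and radial law $G$. Assume $d\ge3$, or $d=2$ and unbounded support. If $\theta_m\in\Theta$ and $F_{\theta_m,G_m}\to F_P$ pointwise, then $\theta_m\to\theta$ and $G_m\to G$ weakly.*

*Proof.* Along a subsequence, $(\Omega_m,\delta_m)\to(\tilde\Omega,\tilde\delta)$, where $\tilde\Sigma$ may be singular. Choose $a$ with $a^\top\tilde\Omega a>0$. The probability that $rW_\beta$ lies in an interval of fixed length tends to zero uniformly as $r\to\infty$. Tightness of $F_{\theta_m,G_m}(a,\cdot)$ therefore forces tightness of $G_m$, and then $\xi_m$ is bounded. We obtain a limit with $F_{\tilde\theta,\tilde G}=F_P$, and must show that it equals $(\theta,G)$.

There is a vector $a_0\ne0$ orthogonal to both $\delta$ and $\tilde\delta$. This is clear for $d\ge3$. For $d=2$, take $a_0\perp\delta$. Then $a_0^\top X$ is symmetric and unbounded, so $T=\tilde\rho W_{\tilde\beta}$ is unbounded and symmetric about some point $t$. Suppose $\tilde\beta\ne0$. After changing the sign of $a_0$, we may take $\tilde\beta>0$. By (2), for $x>0$,
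$$\Pr(T>x+2t)=\Pr(T<-x)\le\Pr(\tilde\rho U_1\cos\tilde\beta<-x)\le\Pr(T\cos\tilde\beta>x).$$
This fails for large $x$, because the survival function of $T$ is positive and strictly decreasing on $(0,\infty)$. Hence $a_0\perp\tilde\delta$.

Centres of symmetry are unique, so $a_0^\top\tilde\xi=a_0^\top\xi$. Since $a_0^\top X$ is nondegenerate, we can rescale $\tilde\theta$ so that $a_0^\top\tilde\Sigma a_0=a_0^\top\Sigma a_0$. Then $\tilde\rho U_1$ and $\rho U_1$ have the same law, so $\tilde G=G$ by the Cramér–Wold theorem.

If $G$ is Gaussian, the first three cumulants of the projections give $\tilde\theta=\theta$. Otherwise, the function $\Psi_G(y+a^\top\xi,a^\top\delta,(a^\top\Sigma a)^{1/2})$ is the same for both parameters. Differentiating in $a$ at $a_0$ and applying Lemma 4.A gives $\tilde\xi=\xi$ and $\tilde\delta=\delta$. Since $|a^\top(X-\xi)|$ has the law of $\omega\rho|U_1|$, we also get $\tilde\Omega=\Omega$. The trace condition shows that the rescaling factor was one. ∎

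### 4.2 The stability inequality

A small error in a distribution function does not usually imply a small error in its derivative. For radial reconstructions it does, with no loss of order.

**Theorem 4.1 (Stability).** *Let $\mathcal K$ be regular and let $\mathcal V$ be a compact set of admissible pairs. There are $\varepsilon_0,C>0$ with the following property. If $P\in\mathcal K$ has parameter $\theta$, and $\tilde\theta\in\Theta$ satisfies $\varepsilon=\|F_P^{\tilde\theta}-F_P\|_\infty\le\varepsilon_0$, then*
$$|\nabla F_P^{\tilde\theta}(v)-\nabla F_P(v)|\le C\varepsilon\qquad\text{whenever }(\theta,v)\in\mathcal V.\tag{7}$$
*Moreover, $|\tilde\theta-\theta|\to0$ uniformly as $\varepsilon\to0$. If $\mathcal K$ has no Gaussian member, then $|\tilde\theta-\theta|\le C\varepsilon$.*

*Proof.* Take sequences $P_m\to P$ in $\mathcal K$, $(\theta_m,v_m)\in\mathcal V$ and $\tilde\theta_m\ne\theta_m$ with $\varepsilon_m\to0$. It suffices to prove the bounds along a subsequence, and we pass to subsequences freely. Let $G_m$ and $\tilde G_m$ be the laws of $r_{\theta_m}$ and $r_{\tilde\theta_m}$ under $P_m$. By Lemma 4.B, both $(\theta_m,G_m)$ and $(\tilde\theta_m,\tilde G_m)$ converge to the pair $(\theta,G)$ of $P$.

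*Step 1: elimination of the radial law.* Choose unit vectors $a_m\to a_0$ orthogonal to $\delta_m$, and also to $\tilde\delta_m$ if $d\ge3$. Rescale $\tilde\theta_m$, by a factor tending to one, so that $a_m^\top\tilde\Omega_ma_m=a_m^\top\Omega_ma_m=\omega_m^2$. Put
$$\Delta_m=|\tilde\theta_m-\theta_m|,\qquad t_m=a_m^\top(\xi_m-\tilde\xi_m)/\omega_m=O(\Delta_m).$$
The distribution functions of $t_m+\rho_mU_1$ and $\tilde\rho_mW_{\tilde\beta_m}$ differ by at most $\varepsilon_m$.

Let $V=b|U_2'|+sU_1'$, where $U'$ is uniform on $S^2$, and define
$$h(x)=\mathbb E\big[\Phi(y+|x|V)+|x|V\,\phi(y+|x|V)\big].$$
This function is even and continuously differentiable away from zero. It is Lipschitz and of bounded variation, locally uniformly in $(y,b,s)$. For every radial law,
$$\Psi_G(y,b,s)=\mathbb E\,h(\rho U_1).$$
For $d=3$, this holds because $U_1$ is uniform on $[-1,1]$ and $\int_0^rh=r\,\mathbb E\Phi(y+rV)$. It therefore holds in every dimension $d\geq2$ for $\rho=\sigma\chi_d$ and all $\sigma>0$. Uniqueness of Laplace transforms extends it to each fixed $\rho$.

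Since $h$ is even, it follows that
$$\Psi_{\tilde G_m}-\Psi_{G_m}=\mathbb E[h(t_m+\rho_mU_1)-h(\rho_mU_1)]+O(\varepsilon_m)=o(|t_m|)+O(\varepsilon_m)$$
locally uniformly. The last step uses weak convergence and $\mathbb Eh'(\rho U_1)=0$. If $d\ge3$, then $\tilde\beta_m=0$, so $\mathbb E\Phi(t_m+\rho_mU_1)=\frac12+O(\varepsilon_m)$ and hence $t_m=O(\varepsilon_m)$.

Write $\Psi_m(\theta;a,y)=\Psi_{G_m}(y+a^\top\xi,a^\top\delta,(a^\top\Sigma a)^{1/2})$. Integrating $\Phi(y+\cdot)$ against $F_{P_m}^{\tilde\theta_m}(a,\cdot)$ and $F_{P_m}(a,\cdot)$ now gives, for fixed $a\ne0$ and $y$,
$$\Psi_m(\tilde\theta_m;a,y)-\Psi_m(\theta_m;a,y)=O(\varepsilon_m)+o(\Delta_m).\tag{8}$$
The last term is absent if $d\ge3$. We may assume that $(\tilde\theta_m-\theta_m)/\Delta_m$ converges. Its limit, in the coordinates $(\xi,\Sigma,\delta)$, is denoted by $(\dot\xi,\dot\Sigma,\dot\delta)\ne0$.

*Step 2: non-Gaussian limit.* Suppose $\varepsilon_m=o(\Delta_m)$. Dividing (8) by $\Delta_m$ gives a linear relation among the components of $\nabla\Psi_G(\cdot,a^\top\delta,s)$, where $s=(a^\top\Sigma a)^{1/2}$. Its coefficients are
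$$\big(a^\top\dot\xi,\ a^\top\dot\delta,\ a^\top\dot\Sigma a/(2s)\big).$$
By Lemma 4.A and continuity, the components are independent on a nonempty open set of vectors $a$. If $G$ is not Gaussian, take a neighbourhood of $a_0$. If $G$ is Gaussian, then $\delta\ne0$, and we take $\{a:a^\top\delta\ne0\}$. The coefficients vanish on this open set, so $(\dot\xi,\dot\Sigma,\dot\delta)=0$, a contradiction. Hence $\Delta_m=O(\varepsilon_m)$, and Lemma 2.2 gives (7).

*Step 3: Gaussian limit.* Here $d\ge3$, and $P_m$ is eventually SMSN, with mixing law $H_m$. Choose affine coordinates and a scale for which $P=N(0,I)$ and $\theta=(0,I,0)$. Then $H_m$ converges to the point mass at 1.

Let $\ell(\sigma)=\tanh\log\sigma$. Rescale $\theta_m$ and $\tilde\theta_m$ by a common factor tending to one, so that $\int\ell\,dH_m=0$. Put $\nu_m=\int\ell^2dH_m$, which tends to zero. For a function $\Gamma$ on $(0,\infty)$, let $\|\Gamma\|_*=\sup|\Gamma|+\|\Gamma\|_{C^2[1/2,2]}$. Since $|\Gamma-\Gamma(1)-\Gamma'(1)\ell|\le C\|\Gamma\|_*\ell^2$,
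$$\Big|\int\Gamma\,dH_m-\Gamma(1)\Big|\le C\nu_m\|\Gamma\|_*.\tag{9}$$

We use Azzalini's (1985) idea of centred parameters. Let $k_1,k_2,k_3$ be the first three cumulants of $|Z_0|$, all of which are nonzero. The law $P_{\theta,1}$ has mean $\mu=\xi+k_1\delta$ and covariance $S=\Sigma+k_2\delta\delta^\top$. Define
$$N_m=|\tilde\mu_m-\mu_m|+|\tilde S_m-S_m|+|\tilde\delta_m^{\otimes3}-\delta_m^{\otimes3}|+\nu_m\Delta_m .$$
After division by $N_m$, let the three differences converge to $\dot\mu$, $\dot S$ and a cubic form $T$, and let $\nu_m\Delta_m/N_m\to\gamma$. These four limits are not all zero. We shall show that $N_m=O(\varepsilon_m)$ and that the left side of (7) is $O(N_m)$.

The characteristic function of $P_{\theta,1}$ is $\exp(it^\top\mu-t^\top St/2)\,q(\delta^\top t)$. Here $q$ is entire, $|q(x)|\le Ce^{C|x|^2}$, and $q(x)=1+k_3(ix)^3/6+O(x^4)$. We also have
$$|\tilde\delta-\delta|(|\delta|+|\tilde\delta|)^2\le C|\tilde\delta^{\otimes3}-\delta^{\otimes3}|.$$
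To see this, project on a unit vector within $45^\circ$ of the lines spanned by $\tilde\delta-\delta$ and by the longer of $\delta,\tilde\delta$. Then use $|x^3-y^3|\ge|x-y|(x^2+y^2)/2$.

The terms of order at least four in $q$ therefore contribute $o(N_m)$ to the difference of the characteristic functions. By Cauchy's estimates, the same holds for all their $t$-derivatives, with Gaussian decay in $t$. Thus the density of $(P_{\tilde\theta_m,1}-P_{\theta_m,1})/N_m$ converges in Schwartz space. Its limit has Fourier transform
$$e^{-|t|^2/2}\{it^\top\dot\mu-t^\top\dot St/2+k_3i^3T(t)/6\}.\tag{10}$$

Suppose $\varepsilon_m=o(N_m)$. Let $u$ be a unit vector, and let $g$ be a linear combination of functions $\Phi(\lambda x+y)$ with $\lambda>0$. Put $\Gamma_m(\sigma)=(P_{\tilde\theta_m,\sigma}-P_{\theta_m,\sigma})\,g(u^\top x)$. By (8), $\int\Gamma_m\,dH_m=o(N_m)$. The formula
$$P_{\theta,\sigma}\Phi(a^\top x+y)=\mathbb E\,\Phi\Big(\frac{y+a^\top\xi+\sigma a^\top\delta|Z_0|}{(1+\sigma^2a^\top\Sigma a)^{1/2}}\Big)$$
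shows that its first two $\theta$-derivatives are locally bounded in $\|\cdot\|_*$. So $\Gamma_m/\Delta_m$ converges in that norm.

If $\gamma>0$, then $N_m=o(\Delta_m)$. This forces $\dot\xi=-k_1\dot\delta$, $\dot\Sigma=0$ and $\dot\delta\ne0$. The limit of $\Gamma_m/\Delta_m$ is then $k_1u^\top\dot\delta\,(\sigma-1)\mathbb Eg'(\sigma Z_0)$. By (9) and (10),
$$u^\top\dot\mu\,\mathbb Eg'(Z_0)+\tfrac12u^\top\dot Su\,\mathbb Eg''(Z_0)+\tfrac{k_3}6T(u)\,\mathbb Eg'''(Z_0)+\gamma k_1u^\top\dot\delta\,L_g=0.\tag{11}$$
Here $L_g$ is a subsequential limit of $\nu_m^{-1}\int(\sigma-1)\mathbb Eg'(\sigma Z_0)\,dH_m$, which is bounded by (9). The last term is omitted when $\gamma=0$. We apply (11) to three functions.

- Take $g=\Phi$. Then $\mathbb Eg''=0\ne\mathbb Eg'''$, so $T$ is linear on the unit sphere: $T(t)=|t|^2w^\top t$. Since $a_m\perp\delta_m,\tilde\delta_m$, the form $T$ is invariant under translation along $a_0$. This forces $w=0$, so $T=0$.
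- Take $g(x)=\sqrt3\,\Phi(x/\sqrt2)-\sqrt2\,\Phi(x)$. Then
$$\mathbb Eg'(\sigma Z_0)=\phi(0)\Big\{\sqrt{3/(2+\sigma^2)}-\sqrt{2/(1+\sigma^2)}\Big\}.$$
This has the sign of $\sigma-1$ and a simple zero at 1. Its product with $\sigma-1$ has positive limits at $0$ and $\infty$, so it is at least a positive multiple of $\ell^2$. If $\gamma>0$, then $L_g>0$ and (11) gives $\dot\delta=0$, which is impossible. So $\gamma=0$.
- Now $g=\Phi$ gives $\dot\mu=0$, and $g=\Phi(\cdot-1)$ gives $\dot S=0$.

All four limits vanish, a contradiction. Hence $N_m=O(\varepsilon_m)$.

Finally, the difference in (7) is $\int\Lambda_m\,dH_m$, where $\Lambda_m(\sigma)=P_{\theta_m,\sigma}(\psi_{\tilde\theta_m,v_m}-\psi_{\theta_m,v_m})$. Lemma 2.2 gives $\sup|\Lambda_m|=O(\Delta_m)$. By Lemma 2.1,
$$\Lambda_m(\sigma)=(P_{\theta_m,\sigma}-P_{\tilde\theta_m,\sigma})\psi_{\tilde\theta_m,v_m}+\nabla F_{P_{\tilde\theta_m,\sigma}}(v_m)-\nabla F_{P_{\theta_m,\sigma}}(v_m).$$
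The gradient of a half-space probability is a hyperplane integral. So the right side is a linear functional of the difference of two skew-normal densities, and it is continuous on Schwartz space uniformly in $m$. Hence $\|\Lambda_m\|_*=O(\Delta_m)$ and $\Lambda_m(1)=O(N_m)$. By (9), $\int\Lambda_m\,dH_m=O(N_m)=O(\varepsilon_m)$. ∎

## 5. Optimal cutoff selection in skew-elliptical panels

### 5.1 Plug-in estimation

In each group, let $\tilde\theta_k$ minimise $\|F_{\hat P_k}-F_{\hat P_k}^\theta\|_\infty$ over $\Theta$. Define $\hat R$ by substituting $F_{\hat P_k}^{\tilde\theta_k}$ into (5), and let $\hat v$ minimise $\hat R$ over $\mathcal C$.

This procedure uses neither a bandwidth nor a mixing family. For $d=3$, with fitted radii $r_i$, the implied density estimate is
$$\hat f_k(c)=\frac1{n_k}\sum_{i:\,r_i>|z|}\frac1{\omega r_i}\Big\{\frac12+\frac1\pi\arcsin\frac{z\tan\beta}{(r_i^2-z^2)^{1/2}}\Big\},$$
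where the argument of the arcsine is truncated to $[-1,1]$.

**Theorem 5.1 (Parametric rate).** *Let $\mathcal K$ be regular and let $\mathcal V$ be a compact set of admissible pairs. Suppose that $P_0,P_1\in\mathcal K$ satisfy (M), and that $(\theta_k,v^*)\in\mathcal V$ for $k=0,1$. For every data set, with $\varepsilon=D(\hat P_0,P_0)+D(\hat P_1,P_1)+n^{-1}$,*
$$|\hat v-v^*|\le C\varepsilon,\qquad R(\hat v)-R(v^*)\le C\varepsilon^2 .$$
*The constant depends only on $\mathcal K,\mathcal V,\mathcal C,\kappa$ and the weights $\lambda_k\pi_k$. Consequently, uniformly over these pairs,*
$$\mathbb E|\hat v-v^*|^2=O(n^{-1}),\qquad\mathbb E R(\hat v)-R(v^*)=O(n^{-1}).$$

*Proof.* Since $\mathcal C$ and $R$ are bounded, we may assume that $\varepsilon$ is small. By Lemma 2.1, the criterion at the true $\theta_k$ is at most $2\varepsilon$. Hence $\|F_{P_k}^{\tilde\theta_k}-F_{P_k}\|_\infty\le5\varepsilon$ and $\|\hat R-R\|_\infty\le C\varepsilon$. By (M), $|\hat v-v^*|\le C\sqrt\varepsilon$.

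On a ball of fixed radius about $v^*$, the pairs $(\theta_k,v)$ and $(\tilde\theta_k,v)$ lie in a compact admissible enlargement of $\mathcal V$. Lemma 2.1(3) and Theorem 4.1 show that $\hat R-R$ is $C\varepsilon$-Lipschitz on that ball. Therefore
$$\kappa|\hat v-v^*|^2\le R(\hat v)-R(v^*)\le C\varepsilon|\hat v-v^*|+\varepsilon^2 .$$
This gives both deterministic bounds, and (6) gives the rest. ∎

Corrupting a fraction $\eta$ of each sample increases $\varepsilon$ by at most $2\eta$. The error is then $O_p(n^{-1/2}+\eta)$, an instance of the robustness of minimum-distance methods (Donoho and Liu, 1988).

**Corollary 5.2 (Finite-sample confidence sets).** *Let $\hat{\mathcal C}$ collect the optimal rules of all skew-elliptical pairs $(Q_0,Q_1)$ with $D(Q_k,\hat P_k)^2\le2C_d/(\alpha n_k)$. For every skew-elliptical pair, $\hat{\mathcal C}$ contains $v^*$ with probability at least $1-\alpha$. Under the conditions of Theorem 5.1, its diameter is $O(n^{-1/2})$, uniformly, with probability at least $1-\alpha$.*

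*Proof.* By (6), the true pair satisfies the constraints with probability at least $1-\alpha$. On that event, every retained pair has $D(Q_k,P_k)=O(n^{-1/2})$. Repeat the preceding proof with $Q_k$ and its parameter in place of $\hat P_k$ and $\tilde\theta_k$. ∎

### 5.2 Asymptotic normality and Wald intervals

Fix $a$. Let $\varpi$ be a probability measure with full support on $S^{d-1}\times\mathbb R$. Let $A_k$ be the derivative of $\theta\mapsto F_{P_k}^\theta\in L^2(\varpi)$ at $\theta_k$, and let $B_k$ be that of $\theta\mapsto\partial_cF_{P_k}^\theta(a,c^*)$. Their existence is proved below.

Estimate $A_k$ by the difference quotients $\hat A_k$ of $F_{\hat P_k}^\theta$ at $\tilde\theta_k$, with step $n^{-1/4}$. Put
$$\hat\theta_k=\tilde\theta_k+(\hat A_k^*\hat A_k)^{-1}\hat A_k^*\big(F_{\hat P_k}-F_{\hat P_k}^{\tilde\theta_k}\big),$$
where $*$ denotes the adjoint. Let $\hat c$ be the plug-in cutoff based on $\hat\theta_0,\hat\theta_1$. Define
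$$e_\theta(x)(a',c')=\mathbf 1\{a'^\top x\le c'\}-h_{\theta,(a',c')}(x),\qquad \zeta_k=\partial_ch_{\theta_k,(a,c^*)}+B_k(A_k^*A_k)^{-1}A_k^*e_{\theta_k}.$$

**Theorem 5.3 (Asymptotic normality).** *Assume the conditions of Theorem 5.1, with $a$ fixed and $c^*$ interior. Suppose that both $P_k$ are non-Gaussian and have continuously differentiable densities on $\mathbb R^d$. Then*
$$\sqrt n(\hat c-c^*)\xrightarrow{d}N(0,V),\qquad V=\frac1{\varphi'(c^*)^2}\sum_{k=0}^1\frac{\lambda_k^2\pi_k^2}{\eta_k}\operatorname{Var}_{P_k}\zeta_k .$$
*The plug-in estimator $\hat V$, based on sample variances and difference quotients with step $n^{-1/4}$, is consistent. If $V>0$, the interval $\hat c\pm z_{1-\alpha/2}(\hat V/n)^{1/2}$ has asymptotic coverage $1-\alpha$.*

*Proof.* We omit the group index until the last step.

*Smoothness.* We first show that $F_P^{\tilde\theta}(v)$ and its $v$-gradient are continuously differentiable in $(\tilde\theta,v)$. Work in a small neighbourhood of any given point, and choose $L$ with $|z|/L<\frac12\cos\beta$ there. Split the expectation defining $F_P^{\tilde\theta}$ by a smooth, compactly supported function $\chi(r)$ equal to one on $[0,L]$.

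The first part is the integral of $\chi(|y|)\bar p_{\tilde\theta}(y)$ over the wedge $\{y_1\cos\beta+|y_2|\sin\beta\le z\}$. Here $\bar p_{\tilde\theta}$ is the rotational average of the standardised density, and it is $C^1$ in $(\tilde\theta,y)$. This part and its $(z,\beta)$-derivatives are therefore $C^1$. The second part involves $\Pr(W_\beta\le w)$ only for $|w|<\frac12\cos\beta$, where it is smooth. It can be differentiated under the expectation because $|\partial_\theta r_\theta|\le C(1+r_\theta)$.

Next let $|a|=1$, $|z|\ge L$ and $\Delta=|\tilde\theta-\theta|$. By (2), the change in $\beta$ alters $F_P^{\tilde\theta}$ by at most $C\Delta\,P(r_\theta>L/2)$. The changes in $z$ and $r$ affect the event $\{rW_\beta\le z\}$ only if $\log(\rho|W_\beta|)$ is within $C\Delta$ of $\log|z|$. The density of $\log(\rho|W_\beta|)$ is the convolution of a bounded density with a density, so it vanishes at infinity. The total change is thus at most $\Delta$ times a quantity that tends to zero as $L\to\infty$.

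Hence $\tilde\theta\mapsto F_P^{\tilde\theta}$ is differentiable at $\theta$ in the supremum norm. Theorem 4.1, applied to $\{P\}$, shows that its derivative is injective and that the minimum-distance estimator satisfies $\tilde\theta-\theta=O_p(n^{-1/2})$. The derivative takes values in continuous functions, so it is also injective into $L^2(\varpi)$. By Lemma 2.1(3) and (6), all the difference quotients are consistent.

*Linearisation.* The functions $e_\theta(\cdot)(v)$, and the functions $\psi_{\theta,v}$ near admissible pairs, lie in a multiple of the closed symmetric convex hull of indicators of ellipsoids and half-spaces. This is a bounded Donsker class (van der Vaart and Wellner, 1996, Theorem 2.10.3). The functions are $L^2(P)$-continuous in their parameters, by dominated convergence and Lemma 2.2. Since $Pe_\theta=0$, asymptotic equicontinuity gives
$$\hat Pe_{\tilde\theta}=-A(\tilde\theta-\theta)+\hat Pe_\theta+o_p(n^{-1/2})\quad\text{in }L^2(\varpi).$$
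Thus $\hat\theta-\theta=(A^*A)^{-1}A^*\hat Pe_\theta+o_p(n^{-1/2})$. In the same way, uniformly on shrinking neighbourhoods of $c^*$,
$$\hat f(c)=f(c)+(\hat P-P)\zeta+o_p(n^{-1/2}).$$

Put $Z_n=\lambda_1\pi_1(\hat P_1-P_1)\zeta_1-\lambda_0\pi_0(\hat P_0-P_0)\zeta_0$. Integration gives, uniformly for bounded $t$,
$$n\{\hat R(c^*+t/\sqrt n)-\hat R(c^*)\}=\tfrac12\varphi'(c^*)t^2+t\sqrt nZ_n+o_p(1).$$
The proof of Theorem 5.1 gives $\hat c-c^*=O_p(n^{-1/2})$. Therefore $\hat c-c^*=-Z_n/\varphi'(c^*)+o_p(n^{-1/2})$. The $\zeta_k$ are bounded, so the central limit theorem applies. Consistency of $\hat V$ follows from the uniform law of large numbers for the same class and from $L^2$-continuity. ∎

### 5.3 Necessity of admissibility

**Theorem 5.4 (Failure of the parametric rate).** *Let $P_0,P_1$ be SMSN, with $a$ fixed. Suppose that (M) holds, and that $c^*$ is interior and differs from both $a^\top\xi_k$. Suppose that, for some $k$, the pair $(\theta_k,v^*)$ is not admissible and $H_k$ has a positive density on $(0,\infty)$. Then, for all $L>0$ and $\eta\in(0,1)$,*
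$$\liminf_{n\to\infty}\ \inf_{\hat c}\ \sup\ \Pr\big(|\hat c-c^*|>L/\sqrt n\big)\ge\tfrac12.\tag{12}$$
*The supremum is over the pairs obtained by replacing $H_k$ with a law $H$ satisfying $|dH/dH_k-1|\le\eta$, each with its own optimal cutoff.*

*Proof.* We use the link between rates and differentiability described by van der Vaart (1991).

*Reduction.* For bounded $j$ with $\int j\,dH_k=0$, put $u=\mathbb E[j(\sigma)\mid X]$. The mixing law $(1+sj)H_k$ gives the law $(1+su)P_k$. It changes $f_k(c^*)$ by $s\dot f(u)$, where $\dot f(u)=\int j(\sigma)f_\sigma\,dH_k$ and $f_\sigma$ is the marginal density of $P_{\theta_k,\sigma}$ at $c^*$. By (M) and the first-order condition, the cutoff moves by a distance
$$\lambda_k\pi_k|s\dot f(u)|/\varphi'(c^*)+o(s).$$
For $s=t/(\sqrt n\|u\|_{L^2(P_k)})$, the $\chi^2$-divergence between the two experiments is at most $e^{t^2}-1$. Suppose that $|\dot f(u)|/\|u\|_{L^2(P_k)}$ is unbounded. Then, for each $t>0$, we can choose $u$ so that the cutoff eventually moves by more than $2L/\sqrt n$. Le Cam's two-point inequality gives (12) on letting $t\to0$.

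*Unboundedness.* Suppose that the ratio is bounded. The Riesz theorem, followed by the addition of a constant, gives $\psi\in L^2(P_k)$ with $\mathbb E[\psi(X)\mid\sigma]=f_\sigma$ for almost every $\sigma$.

Regard $\psi$ as a function of $\Omega^{-1/2}(X-\xi)=\sigma\chi_{d+1}\tilde U$. Here $\tilde U$ is the projection to $\mathbb R^d$ of a uniform point on a hemisphere of $S^d$. Its density is proportional to $(1-|y|^2)^{-1/2}N(y)$, where the number $N(y)\in\{0,1,2\}$ of preimages is monotone along rays. Put $m(r)=\mathbb E\psi(r\tilde U)$. The standardised marker has the law of $\sigma\chi_{d+1}W_\beta$, with $W_\beta$ built in dimension $d+1$. Uniqueness of Laplace transforms therefore gives
$$m(r)=(\omega r)^{-1}K_{d+1}(z/r;\beta)\quad\text{a.e.}\tag{13}$$
By (1) and (4), the right side vanishes to the left of some $r_0>0$ and is bounded away from zero just to its right. Indeed, take $r_0=|z|$ if $d\le2$ and $z\beta\ge0$. Take $r_0=|z|/\cos\beta$ if $d=1$ and $z\beta<0$.

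In polar coordinates, $e^{dt/2}m(e^t)=\int_{S^{d-1}}(\psi_w*j_w)(t)\,dw$, where
$$\psi_w(t)=e^{dt/2}\psi(e^tw),\qquad j_w(x)=Ce^{-dx/2}(1-e^{-2x})^{-1/2}N(e^{-x}w)\mathbf 1\{x>0\}.$$
For $t\le t_0=1+\log r_0$, we may truncate $\psi_w$ to $(-\infty,t_0]$. Then $\iint\psi_w^2<\infty$, since an SMSN density is bounded below on balls.

The Fourier transform of $j_w$ satisfies $|\hat j_w(\tau)|\le C(1+|\tau|)^{-1/2}$. Indeed, for $|\tau|\ge1$, the part of $j_w$ on $(0,1/|\tau|)$ has mass $O(|\tau|^{-1/2})$, and the rest has variation $O(|\tau|^{1/2})$. By Plancherel's theorem, $e^{dt/2}m(e^t)$ agrees for $t\le t_0$ with a function $g\in H^{1/2}(\mathbb R)$. Thus
$$\iint\frac{|g(t)-g(t')|^2}{|t-t'|^2}\,dt\,dt'<\infty .$$
The jump in (13) makes this integral infinite, a contradiction. ∎

**Remark 5.5 (The exact criterion).** Mixing laws with positive densities are weakly dense. For a cutoff satisfying the remaining conditions of Theorem 5.4, admissibility in both groups is therefore the exact condition for the rate $n^{-1/2}$ in the SMSN family. The order cannot be improved: a common shift of two skew-$t$ laws is a regular parametric submodel that shifts $c^*$.

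## 6. Panels with an unspecified skewing mechanism

### 6.1 Model and main result

Fix $a$, $M\ge1$ and $\gamma>0$. For $m\le d$, let $\mathcal S_m(M,\gamma)$ be the set of laws of vectors $X\in\mathbb R^d$ with the following properties.

1. The density of $X$ is $C^2$. It and its derivatives of order at most two are bounded in absolute value by $M(1+|x|)^{-d-\gamma}$.
2. We have $X=x_0+AY^\circ$ with $|x_0|,\|A\|,\|A^{-1}\|\le M$. The law of $Y^\circ$ is invariant under orthogonal transformations of its first $m$ coordinates.
3. The first $m$ coordinates of $A^\top a$ have norm at least $1/M$.

The third condition says that the symmetry moves the marker. The vector $x_0$, the matrix $A$ and the law of $Y^\circ$ are all unknown.

For example, let $X=\xi+BT+\sigma\Sigma^{1/2}Z$, where $(T,\sigma)\in\mathbb R^q\times(0,\infty)$ has any joint law and is independent of the standard normal vector $Z$. Conditions 2 and 3 hold with $m=3$ and some $M$ if $d\ge q+3$ and $\Sigma a\notin\operatorname{range}B$. The case $q=1$ contains the SMSN family and all normal mean–variance mixtures. The conditions also hold for an elliptical density multiplied by any function of $B^\top x$, if $d\ge q+3$ and $a\notin\operatorname{range}B$.

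**Theorem 6.1 (Hidden symmetry).**

1. *There is an estimator $\hat c$, depending on $M$ and $\gamma$, such that $\hat c-c^*=O_p(n^{-1/2})$ for every pair in $\mathcal S_3(M,\gamma)$ satisfying (M). If $\gamma>4$, then $\mathbb E|\hat c-c^*|\le Cn^{-1/2}$ uniformly over all such pairs with a given $\kappa$.*
2. *Suppose that a pair in $\mathcal S_2(M,\gamma)$ has positive densities and satisfies (M) with $c^*$ interior. Then (12) holds over the pairs in $\mathcal S_2(2M,\gamma)$ whose densities are within a factor $1\pm\eta$ of the given ones.*

The symmetry in part 1 need not be unique, and a law can be arbitrarily close to having a second one. It therefore cannot be estimated uniformly. The next lemma shows that this is unnecessary.

### 6.2 Comparison of two symmetries

For a subspace $E$, let $\Pi_E$ be the orthogonal projection on it. Let $O(E)$ be the group of orthogonal maps that fix $E^\perp$ pointwise.

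**Lemma 6.2 (Hexagon inequality).** *For each $\kappa'>0$ there is a family $\mathcal M$ of probability measures on $S^{d-1}$ with the following properties.*

1. *It is a finite union of families of images of the uniform law on a cube under maps $s\mapsto b(\vartheta,s)$. Here $\vartheta$ ranges over a compact Euclidean set and $b$ is Lipschitz.*
2. *Each $\nu\in\mathcal M$ gives mass at most $Cr^2$ to every ball of radius $r$.*
3. *Let $b_0\in S^{d-1}$, and let $E,\tilde E$ be three-dimensional subspaces with $|\Pi_Eb_0|,|\Pi_{\tilde E}b_0|\ge\kappa'$. If $p$ and $q$ are continuous on the sphere and invariant under $O(E)$ and $O(\tilde E)$, respectively, then*
$$|p(b_0)-q(b_0)|\le5\sup_{\nu\in\mathcal M}\Big|\int(p-q)\,d\nu\Big|.$$

Alternating sums over closed paths go back to Diliberto and Straus (1951). Here we need paths whose other vertices all move in two dimensions, uniformly in the two subspaces.

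*Proof.* Let the $d\times3$ matrices $J,\tilde J$ have orthonormal columns spanning $E,\tilde E$. Write $J^\top\tilde J=t\Gamma$, with $t\in[0,1]$ and operator norm $\|\Gamma\|=1$. If $t=0$, any such $\Gamma$ may be used. Put $x=J^\top b_0$ and $y=\tilde J^\top b_0$, so that $|x|,|y|\ge\kappa'$. The parameters $\vartheta=(b_0,J,\tilde J,t,\Gamma)$ form a compact set.

For $e_1,e_2,f_1,f_2\in\mathbb R^3$, define
$$b_1=b_0+Je_1,\qquad b_2=b_0+Je_1+\tilde Jf_2,\qquad b_3=b_0+Je_2+\tilde Jf_2,$$
$$b_4=b_0+Je_2+\tilde Jf_1,\qquad b_5=b_0+\tilde Jf_1 .$$
Expanding the squares shows that all five are unit vectors if
$$\begin{gathered}|e_1|^2+2x^\top e_1=0,\qquad |f_1|^2+2y^\top f_1=0,\\ |f_2|^2+2y^\top f_2+2te_1^\top\Gamma f_2=0,\qquad |e_2|^2+2x^\top e_2+2te_2^\top\Gamma f_1=0,\\ e_2^\top\Gamma f_2-e_1^\top\Gamma f_2-e_2^\top\Gamma f_1=0 .\end{gathered}\tag{14}$$
The edges of the hexagon $b_0b_1\cdots b_5$ lie alternately in $E$ and $\tilde E$. Unit vectors that differ by an element of $E$ are in the same $O(E)$-orbit, and likewise for $\tilde E$. So $h=p-q$ satisfies
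$$h(b_0)=h(b_1)-h(b_2)+h(b_3)-h(b_4)+h(b_5).\tag{15}$$

Fix $\vartheta$. Choose a small $e$ with $|x+e|=|x|$, such that $y'=y+t\Gamma^\top e\ne0$ and the range of $\Gamma$ is not contained in the line spanned by $u=x+e$. Then $\{f:\Gamma f\in\mathbb Ru\}$ is a proper subspace. Choose $f$ outside it with $|y'+f|=|y'|$. Put $\tilde u=y'+f\ne0$ and $w=\Gamma f$, so that $u$ and $w$ are linearly independent.

The point $e_1=e_2=e$, $f_1=0$, $f_2=f$ solves (14). The linearised system there is
$$\begin{gathered}u^\top\dot e_1=0,\qquad y^\top\dot f_1=0,\qquad \tilde u^\top\dot f_2=-t\,w^\top\dot e_1,\\ u^\top\dot e_2=-t\,e^\top\Gamma\dot f_1,\qquad w^\top\dot e_2=w^\top\dot e_1+e^\top\Gamma\dot f_1 .\end{gathered}$$
It is block triangular and has rank five. Each vertex has a differential of rank at least two on its solution space:

- for $b_1$ and $b_4$, take $\dot f_1=0$ and any $\dot e_1=\dot e_2\perp u$, and solve for $\dot f_2$;
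- for $b_2$ and $b_3$, take any $\dot f_2\perp\tilde u$, with the other variables zero;
- for $b_5$, take any $\dot f_1\perp y$ and solve for the other variables.

By the implicit function theorem, for parameters near $\vartheta$, system (14) has solutions depending smoothly on the parameter and on a point $s$ of a seven-dimensional cube. Shrink the neighbourhood and the cube. Each $b_i$ is then uniformly bi-Lipschitz in some two coordinates of $s$, with the other five held fixed. The image of the uniform law under $b_i$ therefore has property 2.

Finitely many such neighbourhoods cover the compact parameter set. Let $\mathcal M$ consist of the resulting images. Averaging (15) over $s$ gives property 3. ∎

### 6.3 Proof of Theorem 6.1

We first work within one group, and write $n$ for its sample size.

*Standardisation.* If $\gamma>4$, let $(\mu,S)$ be the mean and covariance. Their sample versions have expected error $O(n^{-1/2})$, uniformly over the class.

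Otherwise, use the location–scatter $M$-functional of the $t$ distribution with two degrees of freedom. It is affine equivariant, and it is defined and weakly continuous at every law with a density. Its sample version is $\sqrt n$-consistent at each such law (Dudley, Sidenko and Wang, 2009).

In both cases, condition 1 confines $(\mu,S)$ to a compact convex set $\mathcal T$ on which $S$ is positive definite. We project the estimator $(\hat\mu,\hat S)$ onto $\mathcal T$ and put $\Delta=|\hat\mu-\mu|+|\hat S-S|$.

The symmetry in condition 2 preserves $(\mu,S)$, so it acts orthogonally on $Y=S^{-1/2}(X-\mu)$. It is a copy of $O(3)$ that fixes pointwise a subspace of codimension three. It therefore equals $O(E)$ for some three-dimensional $E$. Condition 3 gives $|\Pi_Eb_0|\ge2\kappa'$ for $b_0=S^{1/2}a/|S^{1/2}a|$, with $\kappa'>0$ depending only on the class.

Let $p(b,z)$ be the density of $b^\top Y$ at $z$. It is $O(E)$-invariant in $b$. For every standardisation in $\mathcal T$, integrating the bounds in condition 1 gives three facts:

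- the univariate marginal densities have bounded second derivatives in $z$;
- they are Lipschitz in $(\mu,S,b,z)$ for bounded $z$;
- the bivariate marginal densities along orthonormal directions are bounded and Lipschitz.

*Averaged kernel estimates.* Let $k$ be a symmetric, Lipschitz, compactly supported probability density. Put $k_j(x)=2^jk(2^jx)$ and choose $j_n$ with $2^{j_n}\asymp n^{1/4}$. Define
$$\hat p(b,z)=\frac1n\sum_{i=1}^nk_{j_n}\big(b^\top\hat S^{-1/2}(X_i-\hat\mu)-z\big),\qquad\|h\|_{\mathcal M}=\sup_{\nu\in\mathcal M,\ z\in I}\Big|\int h(b,z)\,\nu(db)\Big|.$$
Here $I$ is a compact interval containing all standardised cutoffs. We claim that
$$\|\hat p-p\|_{\mathcal M}\le C(\Delta+n^{-1/2}Z_n),\qquad \mathbb EZ_n\le C.\tag{16}$$
The smoothing bias is $O(n^{-1/2})$, and the change of standardisation costs $O(\Delta)$. It remains to bound the stochastic error uniformly over $\mathcal T$.

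Write $k_{j_n}=\sum_{j=0}^{j_n}l_j$, where $l_0=k$ and $l_j=k_j-k_{j-1}$. Let $\mathcal F_j$ consist of the functions
$$x\mapsto\int l_j\big(b^\top S'^{-1/2}(x-\mu')-z\big)\,\nu(db),\qquad(\mu',S')\in\mathcal T,\quad z\in I,\quad \nu\in\mathcal M.$$
They are bounded by $C2^j$.

We bound their second moments by an energy argument like that of Kaufman (1968). Put $Y'=S'^{-1/2}(X-\mu')$, and let $s>0$ be the sine of the angle between unit vectors $b$ and $\tilde b$. The joint density of $(b^\top Y',\tilde b^\top Y')$ is bounded by $C/s$, and it is $C/s^2$-Lipschitz in its second argument. For $j\ge1$, the function $l_j$ has integral zero, bounded $L^1$ norm and support of length $O(2^{-j})$. Hence
$$\big|\mathbb E\,l_j(b^\top Y'-z)\,l_j(\tilde b^\top Y'-z)\big|\le\frac Cs\min\Big(1,\frac{2^{-j}}s\Big)\le C2^{-j/2}s^{-3/2}.$$
By property 2 of Lemma 6.2, $\iint s^{-3/2}\,d\nu\,d\nu\le C$. So the members of $\mathcal F_j$ have $L^2(P)$ norm less than $\sigma_j=C2^{-j/4}$.

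Moving the parameters by $\epsilon$ changes a member of $\mathcal F_j$ by at most $C2^j\min\{1,2^j\epsilon(1+|x|)\}$. Since $\mathbb E|X|^{\gamma/2}\le C$, the $L^2(P)$ bracketing entropy at level $\epsilon$ is at most $C\log(C2^j/\epsilon)$. The entropy integral up to $\sigma_j$ is therefore $\mathcal J_j\le C\sigma_j\sqrt{j+1}$.

Lemma 3.4.2 of van der Vaart and Wellner (1996) applies to a class bounded by $B$, with $L^2$ norms less than $\sigma$ and bracketing integral $\mathcal J$. It bounds the expected supremum of the empirical process by $C\mathcal J\{1+\mathcal JB/(\sigma^2\sqrt n)\}$. Thus
$$\mathbb E\sup_{g\in\mathcal F_j}\sqrt n\,|(\hat P-P)g|\le C\big\{2^{-j/4}\sqrt{j+1}+(j+1)2^j/\sqrt n\big\}.$$
The sum over $j\le j_n$ is bounded, which proves (16).

*The estimator.* Let $\hat b_0$ be the plug-in version of $b_0$. Minimise $\|\hat p-q\|_{\mathcal M}$ over three-dimensional subspaces $\tilde E$ with $|\Pi_{\tilde E}\hat b_0|\ge\kappa'$, and over continuous functions $q(b,z)$ that are $O(\tilde E)$-invariant in $b$. Call the resulting function $\hat q$.

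If $\Delta$ is below a fixed constant, the true pair $(E,p)$ is a competitor. Lemma 6.2 then gives
$$\sup_{z\in I}|\hat q(\hat b_0,z)-p(\hat b_0,z)|\le5\|\hat q-p\|_{\mathcal M}\le10\|\hat p-p\|_{\mathcal M}+5n^{-2}.$$
Put $\hat\omega=|\hat S^{1/2}a|$ and $\hat f(c)=\hat\omega^{-1}\hat q\big(\hat b_0,(c-a^\top\hat\mu)/\hat\omega\big)$. By (16), its uniform error on $[c_1,c_2]$ is at most $C\{\Delta+n^{-1/2}(1+Z_n)\}$.

Do this in both groups, form $\hat\varphi=\lambda_1\pi_1\hat f_1-\lambda_0\pi_0\hat f_0$, and let $\hat c$ be an exact minimiser of $\int_{c_1}^c\hat\varphi$. By (M),
$$\kappa|\hat c-c^*|^2\le R(\hat c)-R(c^*)\le\|\hat\varphi-\varphi\|_\infty|\hat c-c^*|.$$
The event that $\Delta$ is too large has probability tending to zero. When $\gamma>4$, its probability is uniformly $O(n^{-1/2})$. Since $\hat c$ is bounded, part 1 follows.

*Two-dimensional symmetry.* Write $Y^\circ=(Y',Y'')$ with $Y'\in\mathbb R^2$. Write $a^\top X-c^*=\alpha^\top Y'-t(Y'')$, where $t$ is affine and $\alpha\neq0$. Let $u$ be smooth, compactly supported and invariant under the symmetry, with $P_1u=0$. For small $s$, the law $(1+su)P_1$ belongs to the stated neighbourhood.

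By polar coordinates in $Y'$, the density $f_1(c^*)$ changes by $s\,P_1(u\psi)$, where
$$\psi=\pi^{-1}\big(|\alpha|^2|Y'|^2-t(Y'')^2\big)^{-1/2}\,\mathbf 1\{|\alpha||Y'|>|t(Y'')|\}.$$
This function is invariant and locally integrable, but it is not locally square integrable. Hence $|P_1(u\psi)|/\|u\|_{L^2(P_1)}$ is unbounded. The reduction in the proof of Theorem 5.4 gives (12). ∎

## 7. Conclusions

The joint structure of a skewed panel can replace a parametric model for the purpose of choosing a cutoff. In the SMSN family, the number of markers required is three, or two when the cutoff is on the short-tailed side of both groups. With an unspecified skewing mechanism, a hidden three-dimensional symmetry suffices and a two-dimensional one does not. A panel of four antigens, as in the study of de Paula, Mouriño and Dias Domingues (2026), is large enough for the SMSN result and for an arbitrary skewing mechanism of rank one.

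### Limitations and extensions

The results replace assumptions on tails and skewness by an assumption on the joint distribution, which has to be checked in each application. We report no simulations or data analysis. The estimators are defined by global minimisation, and the one in Section 6 is mainly a proof of attainability.

Section 5 excludes a cutoff equal to a location parameter. Theorem 5.3 also excludes Gaussian groups, for which Corollary 5.2 remains valid. We have not shown that the variance $V$ is the semiparametric efficiency bound.
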